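# An asymptotically sharp gain condition for in-network resource allocation with smooth or strongly convex costs over weight-balanced digraphs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Distributed resource allocation; Weight-balanced digraphs; Switching topologies; Dynamic multipliers; Self-contracted curves

**Abstract.** We study the continuous-time resource allocation algorithm of Kia (2017). On digraphs, its known guarantee needs $m$-strongly convex costs and a coupling gain of order $1/m$. We assume that a minimizer exists, the demand matrix has full row rank, and the integrator states initially sum to zero. The digraph may switch, but remains weight-balanced and strongly connected with uniform bounds. We show that Lipschitz gradients can replace strong convexity. Under an explicit gain condition, the cost, the demand residual and the multipliers converge. If the costs are separable, in particular if the decisions are scalar, the trajectory also has finite length and converges to a minimizer. The same holds for all convex costs with Lipschitz gradients once the gain is raised by a factor depending only on the dimension. For strongly convex costs with locally Lipschitz gradients, a gain of order $1/\sqrt m$ gives exponential convergence. Unstable four-agent examples show that the leading constants of both gain conditions are optimal in the worst case, as $m\to0$ and, for the first condition, as the Lipschitz constant also grows.

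## 1. Introduction

A group of $N\ge2$ agents must cover a demand $\mathsf b\in\mathbb R^p$ at the least total cost. Agent $i$ holds a decision $x^i\in\mathbb R^{n_i}$, a private convex cost $f^i$ and a weight matrix $\omega^i\in\mathbb R^{p\times n_i}$. The problem is

$$\min_{x\in\mathbb R^n}\ f(x)=\sum_{i=1}^N f^i(x^i)\quad\text{subject to}\quad \sum_{i=1}^N\omega^ix^i=\mathsf b,\tag{1}$$

where $n=\sum_i n_i$. Economic dispatch and routing lead to problems of this form, often with linear or nearly linear costs. We ask how strongly the agents must be coupled to solve (1) when communication is directed and the costs have little or no curvature.

*Literature review:* Kia [1] introduced, for $n_i=1$, an algorithm in which each agent transmits one $p$-vector and no gradient. The main theorem of [1] proves asymptotic convergence on a fixed, strongly connected, weight-balanced digraph. It needs $m$-strongly convex costs and a gain of order $1/m$. Exponential convergence and switching are treated there for one unweighted demand, and merely convex costs for undirected graphs.

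This division largely persists in later work. Convex costs are handled on undirected graphs in [2–4]. The digraph guarantees of [3,5–7] assume strong convexity. Of these, [3] is closest to our setting, and its exponential rate on digraphs assumes identity weights. The method of [8] permits jointly connected digraphs, but uses identity weights, positive definite Hessians and inverse gradients. Convex costs on digraphs can be treated by exchanging gradients when there is one unweighted demand [9], by diminishing step sizes [10], or by a growing number of communication rounds per iteration [11]. We know of no earlier proof of convergence to a minimizer of (1) on switching digraphs with constant gains, general weights and merely convex smooth costs. Nor do we know of a matching lower bound on the gain. That directed coupling can destabilize saddle-point dynamics was observed in [12].

*Statement of contributions:* We leave the algorithm of [1] unchanged and allow vector decisions and switching digraphs. Throughout, a minimizer exists, the demand matrix has full row rank, the integrator states initially sum to zero, and the digraph stays weight-balanced and uniformly strongly connected (Assumptions 1 and 2).

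- For $m$-strongly convex costs with locally Lipschitz gradients, we prove exponential convergence under a condition that is weaker than that of [1] for all data. The required gain drops from order $1/m$ to order $1/\sqrt m$ (Theorem 4.1).
- For convex costs with $M$-Lipschitz gradients, we remove strong convexity (Theorem 4.2). The required gain has leading term proportional to $(8m+4\sigma^2/M)^{-1/2}$, where $m=0$ is allowed and $\sigma$ bounds the singular values of the scaled demand matrix from below. The cost, residual and multipliers converge. The decisions converge to one minimizer if the costs are separable, if quadratic growth holds, or if the gain is raised by a factor depending only on $n$.
- Both conditions have the optimal worst-case leading constant as $m\to0$ and, for Theorem 4.2, $M\to\infty$ (Proposition 5.1).

The splitting into average and disagreement dynamics comes from [1]. Our dissipation inequalities use Zames–Falb multipliers [13], whose use for optimization algorithms was developed in [14]. Measuring the state against its own running average is also the idea behind [15]. The finite-length argument builds on the theory of self-contracted curves [16,17].

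## 2. Preliminaries

### 2.1. Notations

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. Local variables carry superscripts, and the same symbol without a superscript denotes their stack. The letters $c$ and $C$ denote positive constants that do not depend on time and may change between occurrences. Differential relations hold almost everywhere. A function is *separable* if it is a sum of functions of single coordinates, and "$0$-strongly convex" means convex.

If $\dot\psi=k(\varphi-\psi)$ with $k>0$, then

$$\tfrac1k\tfrac{d}{dt}|\psi|^2=|\varphi|^2-|\psi|^2-|\varphi-\psi|^2.\tag{2}$$

A convex function $F$ with $M$-Lipschitz gradient satisfies [18, Theorem 2.1.5]

$$\tfrac1{2M}|\nabla F(x')-\nabla F(x)|^2\le F(x')-F(x)-\nabla F(x)^\top(x'-x)\le\tfrac M2|x'-x|^2.\tag{3}$$

### 2.2. Graph theory

The adjacency weight $\mathsf a_{ij}\ge0$ is positive when agent $i$ receives from agent $j$. The Laplacian acts on stacked $p$-vectors by $(Ly)^i=\sum_j\mathsf a_{ij}(y^i-y^j)$. Let $\Pi=(I_N-\frac1N\mathbf 1\mathbf 1^\top)\otimes I_p$. For a strongly connected, weight-balanced digraph,

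$$\Pi L=L\Pi=L,\qquad y^\top Ly\ge\hat\lambda_2|\Pi y|^2,\tag{4}$$

where $\hat\lambda_2$ is the least positive eigenvalue of $(L+L^\top)/2$.

### 2.3. Almost self-contracted sequences

The angle and net arguments in the next proof are those used for $\lambda$-curves in [17], following [16]. We add an induction on the number of points, because our hypothesis concerns single steps only.

**Lemma 2.1** (*Length of an Almost Self-Contracted Sequence*). *For each $d$ there are $\rho_d\in(0,1/3]$ and $C_d$ with the following property. If $\pi_0,\dots,\pi_T\in\mathbb R^d$ satisfy*

$$|\pi_{k+1}-\pi_l|\le|\pi_k-\pi_l|+\rho_d|\pi_{k+1}-\pi_k|\quad\text{for all }k<l,\tag{5}$$

*then $\sum_{k<T}|\pi_{k+1}-\pi_k|\le C_d|\pi_0-\pi_T|$.*

**Proof.** Put $\lambda=1/(2d+2)$ and $\varrho=\sqrt\lambda/2$. Take a finite $\varrho$-net $\mathcal N$ of the unit sphere, and set $C_d=6\,\#\mathcal N/\varrho$ and $\rho_d=\lambda/C_d$. We use induction on $T$, the case $T=1$ being trivial.

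For $k<i<l$, sum (5) and apply the induction hypothesis to $\pi_k,\dots,\pi_i$. This gives

$$|\pi_i-\pi_l|\le|\pi_k-\pi_l|+\lambda|\pi_i-\pi_k|.$$

Fix $k$ with $\pi_{k+1}\ne\pi_k$. By (5) and the triangle inequality, $|\pi_i-\pi_k|\ge|\pi_{k+1}-\pi_k|/3$ for all $i>k$. By the law of cosines, the unit vectors $u_i$ along $\pi_i-\pi_k$ have pairwise inner products at least $-\lambda$.

By Carathéodory's theorem, every point of their convex hull has squared norm at least $1/(d+1)-\lambda=\lambda$. The direction of the point of least norm therefore has inner product at least $2\varrho$ with every $u_i$. Hence some $e\in\mathcal N$ has $e^\top u_i\ge\varrho$ for all $i>k$.

Let $\Phi_k=\sum_{e\in\mathcal N}\max_{i\ge k}e^\top(\pi_T-\pi_i)$. Each summand is nonnegative and nonincreasing in $k$. The summand just found drops by at least $\varrho|\pi_{k+1}-\pi_k|/3$ at step $k$. So the length $\ell$ satisfies

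$$\ell\le 3\Phi_0/\varrho\le\tfrac12C_d\max_i|\pi_i-\pi_T|\le\tfrac12C_d\big(|\pi_0-\pi_T|+\rho_d\ell\big).$$

Since $C_d\rho_d\le1$, the claim follows. □

## 3. Problem statement

Let $\Omega=[\omega^1,\dots,\omega^N]$ and $\Omega_D=\mathrm{Diag}(\omega^1,\dots,\omega^N)$.

**Assumption 1.** Each $f^i$ is convex with a locally Lipschitz gradient. The matrix $\Omega$ has full row rank, and (1) has a minimizer $x^\star$.

We write $f^\star=f(x^\star)$, and $\mu^\star$ for the multiplier with $\nabla f(x^\star)+\Omega^\top\mu^\star=0$. Given any splitting $\sum_i\tilde b^i=\mathsf b$, the algorithm of [1] is

$$\begin{aligned}
\dot v&=\beta L(t)y,&
\dot y&=-y+\Omega_Dx+\mu-\tilde b-\beta L(t)y-v,\\
\dot\mu&=-\mu+y,&
\dot x&=-\nabla f(x)-\Omega_D^\top y.
\end{aligned}\tag{6}$$

**Assumption 2.** The adjacency weights are bounded and measurable in time. At every time the digraph is strongly connected and weight-balanced, with $\hat\lambda_2(t)\ge\hat\lambda>0$. Moreover, $\sum_iv^i(0)=0$.

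Put $A=\Omega/\sqrt N$ and $B=\Pi\Omega_D$. Fix $\sigma,\bar\omega>0$ with

$$AA^\top\ge\sigma^2I,\qquad\|B\|\le\bar\omega .$$

The choice $\bar\omega=\max_i\|\omega^i\|$ is always admissible. In this notation, [1, Theorem 4.1] requires

$$\beta\hat\lambda\ge(\phi+1)^2/\phi\quad\text{for some }\phi>0\text{ with }m(\phi+1)>\|B\|^2.\tag{7}$$

This forces $\beta\hat\lambda>1+\|B\|^2/m$ and cannot hold when $m=0$. Our goal is to find the true size of the gain that (6) needs.

## 4. Convergence of the distributed algorithm

We first separate the average dynamics from the disagreement. We then treat strongly convex costs, and finally smooth convex costs. Define

$$z=\tfrac1{\sqrt N}\textstyle\sum_iy^i,\quad\eta=\tfrac1{\sqrt N}\sum_i\mu^i,\quad r=\tfrac1{\sqrt N}(\Omega x-\mathsf b),\quad\zeta=\Pi y,\quad\nu=\Pi\mu,\quad\delta=B^\top\zeta,$$

and put $z^\star=\sqrt N\mu^\star$ and $\kappa=\beta\hat\lambda-\frac12$. By (4), $\sum_iv^i\equiv0$, so (6) gives

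$$\dot x=-\nabla f(x)-A^\top z-\delta,\qquad z=\eta+\dot\eta,\qquad\ddot\eta+2\dot\eta=r.\tag{8}$$

For the analysis only, introduce the filters

$$\dot q_j=-jq_j+\dot x\quad(j=1,2),\qquad q_1(0)=0,\quad q_2(0)=A^\dagger\ddot\eta(0),$$

where $A^\dagger=A^\top(AA^\top)^{-1}$. The signals $Aq_2$ and $\ddot\eta$ solve the same initial value problem, so $Aq_2=\ddot\eta$. The difference $e=q_1-q_2$ obeys $\dot e=q_2-e$. Expanding $q_1=q_2+e$ yields

$$\begin{aligned}
q_1^\top q_2&=|q_2|^2+|e|^2+\tfrac12\tfrac d{dt}|e|^2,\\
|q_1|^2&=4|q_2|^2-3|q_2-e|^2-2\tfrac d{dt}|e|^2.
\end{aligned}\tag{9}$$

With $\bar\nu=\zeta+v-\Pi(\Omega_Dx-\tilde b)+Bq_1$, the disagreement satisfies

$$\dot\zeta=-\beta L\zeta+Bq_1+\nu-\bar\nu,\qquad\dot\nu=\zeta-\nu,\qquad\dot{\bar\nu}=\nu-\bar\nu.\tag{10}$$

**Lemma 4.1** (*Storage Functions of the Two Subsystems*). *Let Assumptions 1 and 2 hold, and let $f$ be $m$-strongly convex with $m\ge0$. Put $\chi=x-x^\star$ and $D(x)=f(x)-f^\star-\nabla f(x^\star)^\top(x-x^\star)$. The functions*

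$$U=\tfrac12\big(|\zeta|^2+|\nu-\bar\nu|^2+|\bar\nu|^2\big),\qquad E=\tfrac12\big(|\chi|^2+|q_2|^2+D(x-q_2)\big)+|z-z^\star|^2$$

*satisfy*

$$\dot U\le q_1^\top\delta-\kappa|\zeta|^2,\qquad\tfrac d{dt}\big(2|\nu|^2+|\bar\nu|^2\big)\le2|\zeta|^2-|\nu|^2-|\bar\nu|^2,\tag{11}$$

$$\dot E\le-m|\chi|^2-(2+m)|q_2|^2-(\chi+q_2)^\top\delta.\tag{12}$$

*Inequality (12) holds along (8) for every locally bounded measurable input $\delta$.*

**Proof.** From (10),

$$\dot U=-\beta\zeta^\top L\zeta+q_1^\top\delta+2\zeta^\top(\nu-\bar\nu)-2|\nu-\bar\nu|^2.$$

The last two terms sum to at most $|\zeta|^2/2$, and (4) gives the first part of (11). The second part follows from (2).

Next, $2\dot z=A(\chi+q_2)$ and $\frac d{dt}(x-q_2)=2q_2$. Therefore

$$\dot E=-\chi^\top\nabla D(x)-q_2^\top\big(\nabla D(x)-\nabla D(x-q_2)\big)-2|q_2|^2-(\chi+q_2)^\top\delta.$$

Strong monotonicity of $\nabla D$ gives (12). □

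The disagreement in (10) is driven by a filtered velocity, and (12) dissipates such a velocity even when $m=0$. This is the source of the square root in the next result.

**Theorem 4.1** (*Exponential Convergence With Strongly Convex Costs*). *Let Assumptions 1 and 2 hold, and let every $f^i$ be $m$-strongly convex with $m>0$. If*

$$\beta\hat\lambda>\frac12+\frac{\bar\omega^2}{4m+\sqrt{8m}},\tag{13}$$

*then along every trajectory of (6), $(x,y^i,\mu^i)$ converges exponentially to $(x^\star,\mu^\star,\mu^\star)$. The rate may depend on the initial condition.*

**Proof.** Let $\tau=\max\{2,\,1+(2m)^{-1/2}\}$ and $w=\chi+q_2$. Then $4\tau m\ge4m+\sqrt{8m}$. By (13), we can choose $m'\in(0,m)$ with $\tau\kappa>\bar\omega^2/(4m')$.

For $j=1,2$ we have $\chi^\top q_j=|q_j|^2+\frac1{2j}\frac d{dt}|\chi-q_j|^2$. Together with (9) and $\tau\ge2$, this gives

$$|w-\tau q_1|^2\le|\chi|^2+(4\tau^2-10\tau+3)|q_2|^2-2\tau|e|^2-\dot Q,$$

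where

$$Q=\tau|\chi-q_1|^2-\tfrac12|\chi-q_2|^2+(2\tau^2-3\tau)|e|^2.$$

Since $\chi-q_2=(\chi-q_1)+e$, we have $Q\ge|e|^2$. Also $m'(4\tau^2-10\tau+3)\le2$: the left side is negative if $\tau=2$, and otherwise it is at most $4m(\tau-1)^2=2$.

Set $V=E+\tau U+m'Q$. Lemma 4.1 and the bound

$$-(w-\tau q_1)^\top\delta\le m'|w-\tau q_1|^2+\frac{\bar\omega^2}{4m'}|\zeta|^2$$

yield

$$\dot V\le-(m-m')|\chi|^2-m|q_2|^2-2\tau m'|e|^2-\Big(\tau\kappa-\frac{\bar\omega^2}{4m'}\Big)|\zeta|^2.$$

Hence $Y=(\chi,q_2,e,z-z^\star,\zeta,\nu,\bar\nu)$ is bounded. Since $2\dot\eta=r-Aq_2$, the deviation of the state of (6) from its equilibrium is linear in $Y$. The solution therefore exists for all time.

On the bounded set visited, $\nabla f$ is Lipschitz and $V$ is comparable to $|Y|^2$. Moreover,

$$\begin{aligned}
\tfrac d{dt}(z-z^\star)^\top A\chi&=\tfrac12(Aw)^\top A\chi-|A^\top(z-z^\star)|^2-(z-z^\star)^\top A(\nabla D(x)+\delta)\\
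&\le-\tfrac{\sigma^2}2|z-z^\star|^2+C\big(|\chi|^2+|q_2|^2+|\zeta|^2\big).
\end{aligned}$$

Add to $V$ a small multiple of $(z-z^\star)^\top A\chi+2|\nu|^2+|\bar\nu|^2$. The result is comparable to $|Y|^2$, and by (11) its derivative is at most $-c|Y|^2$. So $Y$ decays exponentially. □

**Remark 4.1** (*Comparison With the Earlier Condition*). With $\bar\omega=\|B\|$, the right side of (13) is less than $\frac12+\|B\|^2/(4m)$. Thus (7) implies (13), as do the conditions of [1, Propositions 4.1 and 4.2]. The exponential convergence and switching results of [1] therefore extend to several weighted demands.

We now let $\nabla f$ be globally $M$-Lipschitz and allow any $m\in[0,1]$. Solutions then exist for all time. In place of the distance to $x^\star$, we measure the distance from $x$ to its own running average. Define

$$\begin{gathered}
M'=M+8+\sigma^2,\qquad a=\frac{\sigma^2}{2M'+\sigma^2},\qquad\gamma=1-\frac{8+\sigma^2}{2M'},\qquad m_a=m+a,\\
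\tau=\max\Big\{\frac32,\ \frac34+\sqrt{\frac{\gamma}{2m_a}}\Big\},\qquad\alpha=\frac1a+\frac\gamma2.
\end{gathered}$$

These constants satisfy $0<a<\frac13$, $\frac12<\gamma<1$, and

$$a(2+\gamma a)<\frac{\sigma^2}{M'},\qquad1-a-\gamma>\frac4{M'},\qquad m_a(4\tau^2-6\tau)\le2\gamma.\tag{14}$$

Let $\xi=x-A^\dagger r$ be the projection of $x$ onto the feasible set, and let $u=\nabla f(x)+A^\top z$.

**Lemma 4.2** (*Dissipation Without Strong Convexity*). *In this setting, let Assumptions 1 and 2 hold. Suppose that $\varsigma\in(0,1)$ satisfies*

$$\Lambda:=\frac13\Big(\frac{\tau\kappa}{\bar\omega^2}-\Lambda_0\Big)>0,\qquad\text{where }\Lambda_0=\frac1{4\varsigma m_a}+\frac18.$$

*Along each trajectory there are nonnegative, locally absolutely continuous functions $V$ and $\mathcal D$ with the following properties.*

*(a) $\dot V\le-\mathcal D$, $\ |\dot{\mathcal D}|\le C\mathcal D$, and $|V-\alpha(f(\xi)-f^\star)|\le C\mathcal D$.*

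*(b) The vectors $r,u,\dot\eta,\zeta,\nu$ and $(\dot v,\dot y,\dot\mu,\dot x)$ have norms at most $C\sqrt{\mathcal D}$.*

*(c) If $m=0$, $\varsigma=\frac12$ and $\Lambda\ge1/a$, then $|\delta|^2\le\mathcal D/\Lambda$, and every feasible $\hat x$ satisfies*

$$f(\xi)-f(\hat x)\le\sqrt{6a\mathcal D}\,|\xi-\hat x|+C\mathcal D.$$

**Proof.** In Steps 1–4 we regard $\delta$ as an arbitrary locally bounded measurable input of (8).

*Step 1: auxiliary signals.* The function $f_0=f-\frac m2|\cdot|^2$ is convex with $M$-Lipschitz gradient. Put $g(t)=\nabla f_0(x(t))$. Extend $x$ by $x(0)$ to negative times, and write $\langle\varphi\rangle=a\int_{-\infty}^te^{-a(t-s)}\varphi(s)\,ds$. Define

$$q=x-\langle x\rangle,\qquad\tilde g=g-\langle g\rangle,\qquad\theta=\frac{r-Aq-a\dot\eta}{a(2-a)},$$

$$\bar\delta=\tilde g+(m-a)q+A^\top(\theta+\dot\theta)-u.$$

Differentiation and (8) give

$$\begin{gathered}
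\dot q=\dot x-aq,\qquad\dot{\tilde g}=\dot g-a\tilde g,\qquad\dot\theta=\dot\eta-a\theta,\qquad\dot{\bar\delta}=a(\delta-\bar\delta),\\
Aq=\ddot\theta+2\dot\theta,\qquad Aq_2=\ddot\theta+a\dot\theta,\qquad r=Aq+a(\dot\theta+2\theta)=Aq_2+2(\dot\theta+a\theta).
\end{gathered}\tag{15}$$

Let $X=(q,q_1,q_2,\tilde g,\theta,\dot\theta,\bar\delta)$. The signals $r$, $u$, $\dot\eta$ and $\dot z$ are linear functions of $X$.

We write $\varphi\preceq\psi$ if $\varphi\le\psi+\frac d{dt}Q(X)$ for a quadratic form $Q$ that does not depend on the trajectory or the input. We write $\varphi\simeq\psi$ when this holds with equality.

By (3) and convexity, the averages

$$\begin{aligned}
\Gamma_1&=\big\langle f_0(x(s))-f_0(x(t))-g(t)^\top(x(s)-x(t))-\tfrac1{2M}|g(s)-g(t)|^2\big\rangle,\\
\Gamma_2&=\big\langle f_0(x(t))-f_0(x(s))-g(s)^\top(x(t)-x(s))\big\rangle
\end{aligned}$$

are nonnegative. They satisfy

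$$\dot\Gamma_1=-a\Gamma_1+\dot g^\top(q-\tilde g/M),\qquad\dot\Gamma_2=-a\Gamma_2+\tilde g^\top\dot x.\tag{16}$$

*Step 2: energy balance.* Put $w=q+\gamma q_2$. We multiply $\dot x+\nabla f(x)+A^\top z+\delta=0$ by $w$ and examine the first three terms. The first is $w^\top\dot x\simeq a|q|^2+2\gamma|q_2|^2$.

For the second, let $J=f(x)-\nabla f(x)^\top q+\frac m2|q|^2+\frac1{2M}|\tilde g|^2+\Gamma_1$. By (15), (16) and monotonicity of $\nabla f$,

$$\nabla f(x)^\top q=\frac{\dot J}a+m|q|^2+\frac{|\tilde g|^2}M+\Gamma_1,\qquad\nabla f(x)^\top q_2\ge\frac12\frac d{dt}f(x-q_2).$$

For the third, let $R=(1+\gamma)\dot\theta+(2+\gamma a)\theta$. Then $Aw=\dot R$ and $\dot z=\ddot\theta+(1+a)\dot\theta+a\theta$. Hence

$$z^\top Aw-\tfrac d{dt}(z^\top R)=-\dot z^\top R\simeq-a(2+\gamma a)|\theta|^2+(1-a-\gamma)|\dot\theta|^2.$$

Thus $V_0=J/a+\frac\gamma2f(x-q_2)+z^\top R-\alpha f^\star$ satisfies

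$$\dot V_0\preceq-m_a|q|^2-2\gamma|q_2|^2-\frac{|\tilde g|^2}M-\Gamma_1+a(2+\gamma a)|\theta|^2-(1-a-\gamma)|\dot\theta|^2-w^\top\delta.\tag{17}$$

By (15), $R=(r-Aq)/a+\gamma(r-Aq_2)/2$. Using (3) and $\nabla f(x)=u-A^\top z$, each of

$$J+z^\top(r-Aq),\qquad f(x-q_2)+z^\top(r-Aq_2),\qquad f(\xi)$$

differs from $f(x)+z^\top r$ by at most $C(|X|^2+\Gamma_1)$. Consequently,

$$|V_0-\alpha(f(\xi)-f^\star)|\le C(|X|^2+\Gamma_1).\tag{18}$$

*Step 3: the positive term in (17).* Put $\bar q=(q-q_1)/(1-a)$, so that $\dot{\bar q}=q-\bar q$. Define

$$H=\tilde g+\delta-\bar\delta=-\big(\dot q+mq+A^\top(\theta+\dot\theta)\big),\qquad\bar H=-\big(\dot{\bar q}+m\bar q+A^\top\theta\big).$$

Then $\bar H$ is linear in $X$ and $\dot{\bar H}=H-\bar H$. By (2), $|\bar H|^2\preceq|H|^2$ and $|\delta-\bar\delta|^2\preceq|\delta|^2$.

The signal $\psi=A\bar q-\dot\theta$ obeys $\dot\psi=\dot\theta-\psi$. Hence $|\psi|^2\preceq|\dot\theta|^2$ and $\frac d{dt}(\theta-\psi)=\psi$. It follows that

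$$\theta^\top A\dot{\bar q}\simeq-|\dot\theta|^2-\dot\theta^\top\psi\succeq-2|\dot\theta|^2,\qquad\theta^\top A\bar q\simeq|\psi|^2\ge0.$$

Expanding $|\bar H|^2$ gives $|\bar H|^2\succeq\sigma^2|\theta|^2-4|\dot\theta|^2$. Cauchy–Schwarz gives $|H|^2/M'\le|\tilde g|^2/M+|\delta-\bar\delta|^2/8$. Therefore

$$\frac{\sigma^2|\theta|^2-4|\dot\theta|^2}{M'}\preceq\frac{|\tilde g|^2}M+\frac{|\delta|^2}8.\tag{19}$$

*Step 4: the coupling term.* Differentiating $|q-q_j|^2$ shows that $(a+j)q^\top q_j\simeq a|q|^2+j|q_j|^2$ for $j=1,2$. With (9), $a<\frac13$, $\gamma<1$ and $\tau\ge\frac32$, we obtain

$$\begin{aligned}
|w-\tau q_1|^2&\preceq|q|^2+\gamma(2+\gamma-2\tau)|q_2|^2+(\tau^2-\tfrac32\tau)|q_1|^2\\
&\preceq|q|^2+(4\tau^2-6\tau)|q_2|^2.
\end{aligned}$$

By (14) and Young's inequality,

$$-(w-\tau q_1)^\top\delta\preceq\varsigma\big(m_a|q|^2+2\gamma|q_2|^2\big)+\frac{|\delta|^2}{4\varsigma m_a}.\tag{20}$$

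Now add to (17) the inequality (20) and a multiple of (19) slightly smaller than one. The strict inequalities in (14) leave negative coefficients on $|\tilde g|^2$, $|\theta|^2$ and $|\dot\theta|^2$. We also use $|\bar\delta|^2\preceq|\delta|^2$ and $|q_1|^2\preceq4|q_2|^2$. This produces a function $V_1$, equal to $V_0$ plus a quadratic form in $X$, with

$$\dot V_1+\tau q_1^\top\delta-(\Lambda_0+\Lambda)|\delta|^2\le-\tfrac12(1-\varsigma)m_a|q|^2-\tfrac12\Lambda|\bar\delta|^2-c(|X|^2+\Gamma_1).\tag{21}$$

We claim that $V_1(T)\ge0$ for every $T$. Keep the input on $[0,T]$ and set $\delta=0$ afterwards. By (12), the signals $x$, $z$ and $q_2$ stay bounded. So does $\dot\eta=(r-Aq_2)/2$, and hence so do $X$, $\Gamma_1$ and $V_1$. By (21), $|X|^2+\Gamma_1\to0$ along some sequence of times. Since $V_1$ is nonincreasing after $T$ and $f(\xi)\ge f^\star$, (18) proves the claim.

*Step 5: closing the loop.* Return to $\delta=B^\top\zeta$. The definition of $\Lambda$ gives

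$$\tau\kappa|\zeta|^2\ge(\Lambda_0+2\Lambda)|\delta|^2+\Lambda\bar\omega^2|\zeta|^2.$$

Also $|\dot x|=|u+\delta|\le C(|X|+|\zeta|)$. Let $V$ be $V_1+\tau U$ plus a small positive multiple of $2|\nu|^2+|\bar\nu|^2+\Gamma_2$. By (11), (16) and (21), we have $\dot V\le-\mathcal D$, where

$$\mathcal D=\tfrac12(1-\varsigma)m_a|q|^2+\tfrac12\Lambda|\bar\delta|^2+\Lambda|\delta|^2+c\big(|X|^2+\Gamma_1+\Gamma_2+|\zeta|^2+|\nu|^2+|\bar\nu|^2\big).$$

The rest of (a), and (b), follow from (10), (15), (16), (18), the bound $|\dot g|\le M|\dot x|$, and the boundedness of $L(t)$.

For (c), the bound on $\delta$ is immediate. Moreover,

$$|aq+\bar\delta|^2\le6a\Big(\frac a4|q|^2+\frac1{2a}|\bar\delta|^2\Big)\le6a\mathcal D.$$

Averaging the tangent inequalities of $f=f_0$ at the points $x(s)$ gives

$$f(\hat x)\ge f(x)+\langle g\rangle^\top(\hat x-x)-\Gamma_2.$$

Here $\langle g\rangle=-(aq+\bar\delta)-A^\top(z-\theta-\dot\theta)$ and $A(\hat x-x)=-r$. Since $|f(x)+z^\top r-f(\xi)|\le C\mathcal D$ and $|x-\xi|\le C\sqrt{\mathcal D}$, part (c) follows. □

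The next theorem is our main result. Let $K_n=2+(40/\rho_{n+1})^2$, with $\rho_{n+1}$ from Lemma 2.1.

**Theorem 4.2** (*Convergence With Smooth Convex Costs*). *Let Assumptions 1 and 2 hold. Let every $f^i$ be $m$-strongly convex, with $m\in[0,1]$ possibly zero, and have an $M$-Lipschitz gradient. Suppose that*

$$\beta\hat\lambda>\frac12+\bar\omega^2\sqrt{\frac{M+16+3\sigma^2}{8mM+4\sigma^2}}.\tag{22}$$

*Then every trajectory of (6) has the following properties.*

*(i) $f(x)\to f^\star$, $\ \Omega x\to\mathsf b$, and $y^i,\mu^i\to\mu^\star$ for all $i$.*

*(ii) If $f$ is separable, in particular if all $n_i=1$, the trajectory has finite length and $x$ converges to a minimizer of (1).*

*(iii) The conclusion of (ii) holds without separability if*

$$\beta\hat\lambda>\frac12+K_n\frac{\bar\omega^2\sqrt{M+16+3\sigma^2}}{2\sigma}.$$

*(iv) Let $\mathcal X^\star$ be the set of minimizers. Suppose that, for some $c>0$, $f(\hat x)-f^\star\ge c\,\mathrm{dist}(\hat x,\mathcal X^\star)^2$ for all feasible $\hat x$ with $f(\hat x)\le f^\star+c$. Then the trajectory converges exponentially, and the limit of $x$ is a minimizer.*

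**Proof.** We first check that Lemma 4.2 applies. We have

$$\frac1\gamma=1+\frac{8+\sigma^2}{2M+8+\sigma^2}\le1+\frac{16+3\sigma^2}{2M+16+3\sigma^2},\qquad a=\frac{\sigma^2}{2M+16+3\sigma^2}.$$

Hence $\gamma m_a\ge(mM+\sigma^2/2)/(M+16+3\sigma^2)$, and (22) gives $\kappa\sqrt{8\gamma m_a}>\bar\omega^2$. Since $\sqrt{8\gamma m_a}<6$,

$$4\tau m_a\ge3m_a+\sqrt{8\gamma m_a}\ge(1+m_a/2)\sqrt{8\gamma m_a}.$$

It follows that

$$\frac{\tau\kappa}{\bar\omega^2}>\frac1{4m_a}+\frac18.\tag{23}$$

So Lemma 4.2 applies with $\varsigma$ close to one.

Since $V\ge0$, the function $\mathcal D$ is integrable. As $|\dot{\mathcal D}|\le C\mathcal D$, it tends to zero. If $\mathcal D(0)=0$, the state rests at an optimal equilibrium. Otherwise $\mathcal D$ is always positive.

Put $\epsilon_k=2^{-k}\sqrt{\mathcal D(0)}$. Let $t_k$ be the first time at which $\sqrt{\mathcal D}=\epsilon_k$, and write $\xi_k=\xi(t_k)$. Then $t_k\to\infty$, and $\sqrt{\mathcal D}\ge\epsilon_k/2$ on $[0,t_{k+1}]$. Therefore

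$$\int_{t_k}^{t_{k+1}}\sqrt{\mathcal D}\,dt\le\frac2{\epsilon_k}\big(V(t_k)-V(t_{k+1})\big).\tag{24}$$

Let $P=I-A^\dagger A$. By Lemma 4.2(b), both $|\dot\xi|$ and $|P\nabla f(\xi)|$ are at most $C\sqrt{\mathcal D}$.

*Part (i).* Convexity gives $V(t_k)\le C\epsilon_k|\xi_k-x^\star|+C\epsilon_k^2$. For $j<k$,

$$\epsilon_k|\xi_k-\xi_j|\le C\epsilon_k\int_{t_j}^{t_k}\sqrt{\mathcal D}\,dt\le C\int_{t_j}^\infty\mathcal D\,dt.$$

Letting first $k$ and then $j$ tend to infinity shows that $V(t_k)\to0$. Since $V$ is nonincreasing, $V\to0$, and so $f(\xi)\to f^\star$.

We have $\nabla f(x^\star)^\top(\xi-x^\star)=0$, so (3) gives $\nabla f(\xi)\to\nabla f(x^\star)$. The vectors $r,u,\dot\eta,\zeta,\nu$ all tend to zero. Hence $f(x)\to f^\star$ and $z,\eta\to z^\star$, which proves (i).

For the remaining parts, observe that $\int_0^\infty\sqrt{\mathcal D}\,dt<\infty$ implies finite length, by Lemma 4.2(b). The limit of $x$ is then a minimizer, by (i).

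*Part (ii).* Write $D(x)=\sum_{l=1}^nD_l(x_l)$, where $D_l$ is convex and $D_l(x_l^\star)=D_l'(x_l^\star)=0$. Then $f(\xi)-f^\star=D(\xi)$.

Put $h=\nabla D(\xi)$. Each $h_l$ is either zero or has the sign of $\xi_l-x_l^\star\neq0$. Take a closed orthant containing $\xi-x^\star$. Its intersection with $\ker A$ is a finitely generated cone. If $h_l\neq0$, some generator $k$ of this cone has $k_l\ne0$, and

$$|k_l||h_l|\le k^\top h=k^\top P\nabla f(\xi).$$

There are only finitely many orthants and generators. Hence all coordinates of $\nabla D(\xi_k)$ are at most $C_1\epsilon_k$ in absolute value, for some constant $C_1$.

Because $D_l'$ is monotone,

$$D(\xi_k)\le\sum_l\int_{\mathbb R}|D_l'(s)|\,\mathbf 1\{|D_l'(s)|\le C_1\epsilon_k\}\,ds.$$

Summing a geometric series under the integral gives

$$\sum_{k\ge k_0}\frac{D(\xi_k)}{\epsilon_k}\le2C_1\sum_l\mathrm{meas}\{s:0<|D_l'(s)|\le C_1\epsilon_{k_0}\}.$$

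For large $k_0$ these sets are bounded. Indeed, on either side of $x_l^\star$, the function $|D_l'|$ vanishes identically or is eventually bounded away from zero. Thus $\sum_kV(t_k)/\epsilon_k<\infty$, and (24) proves (ii).

*Part (iii).* Take $m=0$ and $\varsigma=\frac12$. The derivation of (23) now gives that inequality with its right side multiplied by $K_n$. Hence $\Lambda\ge(K_n-2)/(12a)\ge1/a$.

Lemma 4.2(c) and (24) yield

$$\int_{t_k}^{t_{k+1}}\sqrt{\mathcal D}\,dt\le2\alpha\sqrt{6a}\,|\xi_{k+1}-\xi_k|+C\epsilon_k.\tag{25}$$

Since $\alpha a\le7/6$, we have $2\alpha\sqrt{6a/\Lambda}\le20/\sqrt{K_n-2}=\rho_{n+1}/2$. Therefore

$$\int_{t_k}^{t_{k+1}}|\delta|\,dt\le\tfrac12\rho_{n+1}|\xi_{k+1}-\xi_k|+C_2\epsilon_k.\tag{26}$$

Let $\hat x$ be either $x^\star$ or some $\xi_l$ with $l>k$. Since $\dot\xi=-P(\nabla f(x)+\delta)$, (3) gives

$$\tfrac12\tfrac d{dt}|\xi-\hat x|^2\le f(\hat x)-f(\xi)+\tfrac M2|x-\xi|^2+|\xi-\hat x||\delta|.$$

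For $t_k\le s\le t\le t_{k+1}$, Lemma 4.2(a) gives

$$f(\hat x)-f(\xi(s))\le C\mathcal D(s)-\frac1\alpha\int_s^t\mathcal D.$$

Here we used $\mathcal D(t_l)\le\mathcal D(s)$ when $\hat x=\xi_l$, and $V\ge0$ when $\hat x=x^\star$.

Changing the order of integration and using $\dot{\mathcal D}\le C\mathcal D$, we get

$$\int_{t_k}^t\Big(C\mathcal D(s)-\frac1\alpha\int_s^t\mathcal D\Big)ds=\int_{t_k}^t\Big(C-\frac{s-t_k}\alpha\Big)\mathcal D(s)\,ds\le C\int_{t_k}^{t_k+C\alpha}\mathcal D\,ds\le\tfrac12C_3\epsilon_k^2.$$

Thus, on $[t_k,t_{k+1}]$,

$$|\xi(t)-\hat x|^2\le|\xi_k-\hat x|^2+C_3\epsilon_k^2+2\int_{t_k}^t|\xi-\hat x||\delta|\,ds.$$

The square root of the right side has derivative at most $|\delta|$. Consequently,

$$|\xi_{k+1}-\hat x|\le\big(|\xi_k-\hat x|^2+C_3\epsilon_k^2\big)^{1/2}+\int_{t_k}^{t_{k+1}}|\delta|\,dt.\tag{27}$$

We absorb the error terms in one extra coordinate. Choose $G\ge\max\{2\sqrt{C_3},\,4C_2/\rho_{n+1}\}$ and set $\pi_k=(\xi_k,G\epsilon_k)\in\mathbb R^{n+1}$. For $0\le\epsilon\le\epsilon_{k+1}$,

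$$G^2(\epsilon_k-\epsilon)^2-G^2(\epsilon_{k+1}-\epsilon)^2\ge G^2\epsilon_k^2/4\ge C_3\epsilon_k^2.$$

Also $C_2\epsilon_k\le\frac12\rho_{n+1}|\pi_{k+1}-\pi_k|$. By (26) and (27), the sequence $\pi_0,\dots,\pi_T,(x^\star,0)$ satisfies (5) for every $T$.

Lemma 2.1 bounds its length by $C_{n+1}|\pi_0-(x^\star,0)|$, which does not depend on $T$. Summing (25) proves (iii).

*Part (iv).* For large $t$, the growth condition and the bound

$$f(\xi)-f^\star\le|P\nabla f(\xi)|\,\mathrm{dist}(\xi,\mathcal X^\star)$$

give $f(\xi)-f^\star\le C\mathcal D$. Hence $V\le C\mathcal D$, so $V$ decays exponentially. Since $\int_t^{t+1}\sqrt{\mathcal D}\le\sqrt{V(t)}$, the remaining length of the trajectory also decays exponentially. □

Parts (i)–(iii) need no error bound and allow an unbounded set of minimizers. The constants in (13) and (22) do not depend on how fast the digraph switches.

## 5. Examples

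We show that the leading terms in (13) and (22) cannot be reduced. Take the fixed directed cycle on four agents, with $(Ly)^l=y^l-y^{l+1}$ for $l\in\mathbb Z_4$. It has $\hat\lambda_2=1$. Let $p=3$, $\tilde b=0$ and $f^l(x^l)=\frac12x^{l\top}H^lx^l$.

For $m\ge0$, $M\ge1$ and $\sigma\in(0,1]$, put

$$\varepsilon=m+\frac{\sigma^2}{2M},\qquad h=\sqrt{2\varepsilon},\qquad d^l=\Big(1,\ 2h\cos\frac{l\pi}2,\ 2h\sin\frac{l\pi}2\Big)^\top.$$

Let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$. We consider three families.

- **(A) Scalar decisions:** $\omega^l=d^l$ and $H^l=m>0$. In this family $\sigma^2/M$ is read as zero, so $\varepsilon=m$.
- **(B) Separable costs:** $\omega^l=[d^l,\sigma e_2,\sigma e_3]$ and $H^l=\mathrm{Diag}(m,M,M)$.
- **(C) Identity weights:** $\omega^l=I_3$ and $\sigma=1$. The matrix $H^l$ has eigenvalue $m$ along $d^l$ and eigenvalue $M$ on the orthogonal complement.

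All three satisfy Assumption 1, and $\bar\omega=1+2h$ is admissible. In (B) and (C), $AA^\top\ge\sigma^2I$.

**Proposition 5.1** (*Instability Below the Threshold*). *For every $c\in(0,1)$ there is $\varepsilon_0>0$ with the following property. If $\varepsilon\le\varepsilon_0$ and $\beta=c/\sqrt{8\varepsilon}$, then in each family (6) has a solution with $\sum_lv^l(0)=0$ and unbounded $x$.*

**Proof.** Suppose that $\operatorname{Re}s>0$ and that $\hat y$ solves

$$\Big[\frac{s^2(s+2)}{s+1}I+\beta(s+1)L+\mathrm{Diag}\big(s\,\omega^l(sI+H^l)^{-1}\omega^{l\top}\big)\Big]\hat y=0.\tag{28}$$

Then

$$y=e^{st}\hat y,\qquad v=\frac{\beta Ly}s,\qquad\mu=\frac y{s+1},\qquad x^l=-(sI+H^l)^{-1}\omega^{l\top}y^l$$

is a complex solution of (6) with $\sum_lv^l=0$.

The diagonal blocks in (28) have the form $k\,d^ld^{l\top}+\mathrm{Diag}(k_1,k_2,k_2)$, with the following coefficients.

| Family | $k$ | $k_1$ | $k_2$ |
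|---|---|---|---|
| (A) | $\frac s{s+m}$ | $0$ | $0$ |
| (B) | $\frac s{s+m}$ | $0$ | $\frac{\sigma^2s}{s+M}$ |
| (C) | $\frac1{1+4h^2}\big(\frac s{s+m}-\frac s{s+M}\big)$ | $\frac s{s+M}$ | $\frac s{s+M}$ |

Put $E_j=s^2(s+2)/(s+1)+k_j$, and let $\mathrm i$ be the imaginary unit. We have

$$\mathrm i^ld^l=\mathrm i^le_1+h(e_2+\mathrm ie_3)+(-1)^lh(e_2-\mathrm ie_3).$$

The three terms are eigenvectors of $L$ with eigenvalues $1-\mathrm i$, $0$ and $2$. Define

$$\hat y^l=-k\Big[\frac{\mathrm i^le_1}{E_1+\beta(s+1)(1-\mathrm i)}+\frac{h(e_2+\mathrm ie_3)}{E_2}+\frac{(-1)^lh(e_2-\mathrm ie_3)}{E_2+2\beta(s+1)}\Big].$$

This vector solves (28) provided $d^{l\top}\hat y^l=\mathrm i^l$, that is, provided

$$\frac1k+\frac1{E_1+\beta(s+1)(1-\mathrm i)}+\frac{2h^2}{E_2}+\frac{2h^2}{E_2+2\beta(s+1)}=0.\tag{29}$$

Set $s=h\rho$ with $|\rho-\mathrm i|\le\frac12$. Recall that $\beta=c/(2h)$, $m\le h^2/2$ and $\sigma^2/M\le h^2$. Uniformly on this disc and over the parameters,

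$$\frac1k=1+\frac ms+O(h^2),\qquad\frac{E_2}{2h^2}=\rho^2\Big(1-\frac s2+\frac{\sigma^2}{2Ms}+O(h^2)\Big).$$

The second term of (29) is $(1+\mathrm i)h/c+O(h^2)$, and the last term is $O(h^3)$. After multiplication by $E_2/(2h^2)$, (29) becomes the analytic equation

$$1+\rho^2\Big[1+h\Big(\frac1{2\rho}-\frac\rho2+\frac{1+\mathrm i}c\Big)+O(h^2)\Big]=0.$$

By Rouché's theorem it has a root $\rho=\mathrm i+O(h)$. Substituting this back gives

$$\operatorname{Re}\rho=\frac h2\Big(\frac1c-1\Big)+O(h^2),$$

which is positive for small $h$.

Finally, $d^l$ lies in the range of $\omega^l$ and $d^{l\top}\hat y^l\ne0$, so $x\ne0$. The real or the imaginary part of the solution has the required property. □

In family (A), which lies in the scalar setting of [1], the right side of (13) is $(1+o(1))/\sqrt{8m}$ as $m\to0$. In families (B) and (C), the right side of (22) is $(1+o(1))/\sqrt{8\varepsilon}$ as $m\to0$ and $M\to\infty$. Both match Proposition 5.1.

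Family (C) also shows that, even for a fixed graph and identity weights, no sufficiently large gain serves all strongly convex quadratic costs. Some bound on $m$ or $M$ is therefore needed in a high-gain result for nonseparable costs.

The table below evaluates the lower bounds on $\beta\hat\lambda$ for $\|B\|=\bar\omega=1$. The last column uses $M=10$ and $\sigma=1/2$.

| $m$ | Condition (7) of [1] | Condition (13) | Condition (22) |
|---|---|---|---|
| $10^{-1}$ | 11.1 | 1.27 | 2.22 |
| $10^{-2}$ | 101 | 3.60 | 4.36 |
| $10^{-4}$ | 10001 | 35.4 | 5.65 |
| $0$ | not applicable | not applicable | 5.67 |

## 6. Conclusions

Under Assumptions 1 and 2, either strong convexity or a Lipschitz gradient is enough for algorithm (6) to reach the optimal cost and meet the demands over switching weight-balanced digraphs. The gain this takes is governed by $(8m+4\sigma^2/M)^{-1/2}$, and the leading constant is optimal in the worst case as $m\to0$ and $M\to\infty$. The decisions converge to a single minimizer for separable costs, under quadratic growth, or with the additional factor $K_n$.

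We do not know whether $K_n$ can be removed. Sharpness is asymptotic and concerns the worst graph and data. Particular networks may need less gain, and on fixed connected undirected graphs every positive gain works [1, Theorem 4.2]. Local constraints, nonsmooth costs and unbalanced digraphs are not covered here.
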